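# The chromatic sum of Mycielski graphs and the strength of the column generation bound for minimum sum coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how far the column generation bound for the minimum sum coloring problem can be from the optimum. The question is suggested by the Mycielski instances, on which the bounds computed by Pan et al. (2019) fall increasingly short of the best known colorings. We prove that the Mycielski graph with $n$ vertices has chromatic sum exactly $2n-1$, by finding the order of its largest $s$-colorable induced subgraph for every $s$. The column generation bound is only $(3/2+o(1))n$, and we determine its second-order term. Branch-and-price without cuts, branching on vertex-color assignments or on pairs of vertices, needs $2^{n^{1-o(1)}}$ nodes to close this gap. Finally, we show that the worst-case ratio between the optimum and the bound is exactly 4, even for graphs of arbitrarily large girth.

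*Keywords:* minimum sum coloring, column generation, Mycielski graphs, integrality gap, branch-and-price

*2020 MSC:* 90C10, 90C27, 05C15

## 1. Introduction

A coloring of a graph $G=(V,E)$ assigns positive integers to the vertices so that adjacent vertices get different values. The *chromatic sum* $\Sigma(G)$ is the smallest possible total of these values. Let $n=|V|$, let $C=\{1,\dots,n\}$, and let $\mathcal S$ be the family of stable sets of $G$. Furini et al. (2018) model the problem with a binary variable $x_S^c$ indicating that $S$ is the class of color $c$. The linear relaxation of their model is

$$
\begin{aligned}
\Sigma_f(G)=\min\quad &\sum_{c\in C}\sum_{S\in\mathcal S}c\,|S|\,x_S^c && &&(1)\\
\text{s.t.}\quad &\sum_{c\in C}\sum_{S\ni v}x_S^c\ge 1 &&\forall v\in V &&(2)\\
&\sum_{S\in\mathcal S}x_S^c\le 1 &&\forall c\in C &&(3)\\
&x\ge 0. && &&(4)
\end{aligned}
$$

Pan et al. (2019) treat (1)-(4) as a generalized set partitioning problem with convexity constraints, and they accelerate column generation with a dual ascent heuristic. They improve the best lower bound for five benchmark graphs. For four of these the remaining gap is below 4%. For the fifth, the Mycielski graph myciel7, it is 9.17%. Table 1 shows that the gap grows steadily along the Mycielski family.

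| instance | $n$ | clique decomposition bound | column generation bound | best known coloring |
|---|---|---|---|---|
| myciel3 | 11 | 16 | 21 | 21 |
| myciel4 | 23 | 34 | 44 | 45 |
| myciel5 | 47 | 70 | 88 | 93 |
| myciel6 | 95 | 142 | 176 | 189 |
| myciel7 | 191 | 286 | 349 | 381 |

Table 1: Column generation bounds reported by Pan et al. (2019). The other values are from Wu & Hao (2013).

Is the gap due to the colorings or to the bound, and how large does it become? Let $M_k$ be the graph obtained from an edge by $k$ applications of Mycielski's construction. It has $n=3\cdot2^k-1$ vertices, and myciel7 is $M_6$. We prove that

$$
\Sigma(M_k)=2n-1,\qquad
\Sigma_f(M_k)=\Big(\frac32+\frac{1+o(1)}{\sqrt{2\pi k}}\Big)n
$$

(Theorems 1 and 2). Thus all the colorings in Table 1 are optimal, and the ratio between optimum and bound tends to $4/3$. For fixed $\varepsilon>0$, a branch-and-price tree that uses no cuts, and branches on vertex-color assignments or pairs of vertices, needs $2^{n^{1-o(1)}}$ leaves even to reach the bound $(3/2+\varepsilon)n$ (Theorem 3). For arbitrary graphs we show that $\Sigma\le4\Sigma_f-3n$, and that $\Sigma/\Sigma_f$ can approach 4 whatever lower bound is imposed on the girth (Theorem 4).

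Section 2 reviews earlier work and Section 3 fixes the notation. The chromatic sum of Mycielski graphs is computed in Section 4 and their column generation bound in Section 5. Section 6 deals with branching and Section 7 with general graphs. Section 8 concludes.

## 2. Literature review

*Bounds and exact methods.* Jin et al. (2017) survey algorithms for the minimum sum coloring problem. Lower bounds from decompositions into cliques are computed by Wu & Hao (2013), among others. On the instances of Table 1 they equal $(3n-1)/2$. Delle Donne et al. (2021) develop a branch-and-price algorithm. Exact codes settle one graph at a time, and we make no priority claim for any single small instance. We are not aware of an earlier determination of $\Sigma(M_k)$ for all $k$, or of the asymptotics of $\Sigma_f(M_k)$.

*Mycielski and Kneser graphs.* Mycielski (1955) proves that his construction raises the chromatic number by one, and Larsen et al. (1995) find its effect on the fractional chromatic number. Chithra et al. (2017) study color sums after one application of the construction to paths, cycles, complete graphs and some other graphs, for colorings with the minimum number of colors. Kleitman (1966) shows that $s$ intersecting families of subsets of a finite set miss at least a fraction $2^{-s}$ of all subsets. Theorem 1 is an analogue of this result for Mycielski graphs, and its proof combines Kleitman's correlation argument with Mycielski's recoloring argument. Alishahi & Taherkhani (2008) use Kneser graphs to bound the chromatic sum in terms of the fractional chromatic number.

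*Min-sum set cover.* Repeatedly removing a maximum stable set approximates $\Sigma$ within a factor 4 (Bar-Noy et al., 1998), and this analysis is tight (Bar-Noy et al., 1999). Feige et al. (2004) study the more general min-sum set cover problem. The integrality gap of its linear relaxation is 4; see Bansal et al. (2021) for a rounding proof of the upper bound and Sheng et al. (2026, Appendix E) for the lower bound. Hence $\Sigma\le4\Sigma_f$ is known. The lower bound, however, is proved for general set systems, while the columns of (1)-(4) are all the stable sets of a graph. Theorem 4 sharpens the upper bound by the term $3n$ and provides matching examples that are graphs of large girth.

## 3. Problem description

We write $[q]=\{1,\dots,q\}$ and $x^+=\max\{x,0\}$. Let $\mathrm{STAB}(G)$ be the convex hull of the incidence vectors of the stable sets of $G$. Subsets of stable sets are stable. Therefore $\mathrm{STAB}(G)$ contains every nonnegative vector dominated by one of its points, and constraints (2) may be taken as equalities.

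Setting $y_v^c=\sum_{S\ni v}x_S^c$, we see that $\Sigma_f(G)$ is the minimum cost $\sum_v\sum_c c\,y_v^c$ of a *fractional coloring*, that is, of vectors satisfying

$$
y^c\in\mathrm{STAB}(G)\quad\forall c,\qquad \sum_c y_v^c=1\quad\forall v .
$$

Allowing more than $n$ colors does not lower the optimum. Indeed, if a vertex $v$ has positive weight on a color larger than $n$, the nonempty columns of colors $1,\dots,n$ have total weight less than $n$. Some weight of $v$ can then be moved to a cheaper column $\{v\}$.

The *Mycielskian* $\mu(G)$ consists of $G$, a copy $v'$ of each vertex $v$, and an apex $z$. For each edge $uv$ of $G$ we add the edges $uv'$ and $u'v$, and we join $z$ to all the copies. Thus $M_k=\mu^k(K_2)$, and we denote its order by $n_k$.

If $G$ has a Hamiltonian cycle $v_1\cdots v_n$, then $\mu(G)$ is Hamiltonian (Fisher et al., 1998). One can take

$$
\begin{aligned}
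&z\,v_1'v_2v_3'\cdots v_n'\;v_1\;v_nv_{n-1}'\cdots v_3v_2'\,z &&\text{for odd } n,\\
&z\,v_1'v_2v_3'\cdots v_n\;v_1v_2'v_3\cdots v_n'\,z &&\text{for even } n.
\end{aligned}
$$

Since $M_1$ is a 5-cycle, every graph $\mu^k(K_m)$ with $m\ge2$, other than $K_2$, is Hamiltonian.

We will use Chebyshev's association inequality: if $f_1,\dots,f_s$ are nonnegative nondecreasing functions of one real random variable $X$, then

$$
\prod_{i=1}^s\mathbb E f_i(X)\le\mathbb E\prod_{i=1}^s f_i(X). \tag{5}
$$

## 4. The chromatic sum of Mycielski graphs

### 4.1. A multilinear relaxation

Let $d_s(G)$ be the minimum number of vertices left uncovered by $s$ stable sets. The cost of a coloring is the sum, over $s\ge0$, of the number of vertices with color larger than $s$. Hence

$$
\Sigma(G)\ge n+\sum_{s\ge1}d_s(G). \tag{6}
$$

We bound $d_s$ by a quantity that is better suited to induction. Consider the polytope of fractional vertex covers

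$$
P(G)=\{a\in[0,1]^V: a_u+a_v\ge1\ \ \forall uv\in E\},
$$

and define

$$
\phi_s(G)=\min\Big\{\sum_{v\in V}\prod_{c=1}^s a_v^c:\ a^1,\dots,a^s\in P(G)\Big\},\qquad \phi_0(G)=n. \tag{7}
$$

Complements of stable sets are vertex covers, so $d_s(G)\ge\phi_s(G)$. The extreme points of $P(G)$ have entries in $\{0,\frac12,1\}$ (Nemhauser & Trotter, 1974). Since the objective is linear in each $a^c$, problem (7) has an optimal solution with all entries in this set.

### 4.2. A recursion for the Mycielskian

**Lemma 1.** *For every graph $G$ and every $s\ge1$,*

$$
\phi_s(\mu(G))\ge\min\{\phi_{s-1}(G),\ 2\phi_s(G)+1\}.
$$

*Proof.* Take a half-integral optimal solution of (7) for $\mu(G)$. Let $a_v^c$, $b_v^c$ and $h^c$ be the values of its $c$-th cover at $v$, $v'$ and $z$, respectively. Then

$$
\phi_s(\mu(G))=A+B+\prod_c h^c,\qquad A=\sum_{v\in V}\prod_c a_v^c,\qquad B=\sum_{v\in V}\prod_c b_v^c .
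$$

Put $e_v^c=\min\{a_v^c,b_v^c\}$. For each edge $uv$ of $G$, the three sums $a_u^c+a_v^c$, $e_u^c+a_v^c$ and $a_u^c+e_v^c$ are at least 1.

Given $\theta\in P(G)$, define $\bar a_v^c=\theta_va_v^c+(1-\theta_v)e_v^c$. For each edge $uv$,

$$
\bar a_u^c+\bar a_v^c=(1-\theta_u)(e_u^c+a_v^c)+(1-\theta_v)(a_u^c+e_v^c)+(\theta_u+\theta_v-1)(a_u^c+a_v^c).
$$

This is a convex combination of the three sums, so $\bar a^c\in P(G)$. Since $a_v^c\ge e_v^c\ge0$, inequality (5), applied to a Bernoulli variable of mean $\theta_v$, gives for every $I\subseteq[s]$

$$
\phi_{|I|}(G)\le\sum_{v}\prod_{c\in I}\bar a_v^c\le\sum_v\Big(\theta_v\prod_{c\in I}a_v^c+(1-\theta_v)\prod_{c\in I}e_v^c\Big). \tag{8}
$$

Let

$$
R_0=\sum_v\prod_c e_v^c,\qquad R_j=\sum_v(1-a_v^j)\prod_{c\ne j}e_v^c\quad(j\in[s]).
$$

We use (8) first with $\theta\equiv\frac12$ and $I=[s]$, and then with $\theta=a^j$ and $I=[s]\setminus\{j\}$. We obtain

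$$
A+R_0\ge2\phi_s(G),\qquad A+R_j\ge\phi_{s-1}(G)\quad\forall j\in[s]. \tag{9}
$$

It remains to compare $B$ with $R_0,\dots,R_s$. We have $b_v^c\ge e_v^c$, and the edges at the apex give $b_v^c\ge1-h^c$. By half-integrality, at least one of the following cases occurs.

**C1:** $h^c=1$ for all $c$. Since $B\ge R_0$, we get $\phi_s(\mu(G))\ge2\phi_s(G)+1$.

**C2:** $h^j=0$ for some $j$. Then $b^j\equiv1$, so $B\ge R_j$ and $\phi_s(\mu(G))\ge\phi_{s-1}(G)$.

**C3:** $h^j=\frac12$ for one $j$, and $h^c=1$ for $c\neq j$. Then $b_v^j\ge\frac12\ge\frac12(e_v^j+1-a_v^j)$, so $B\ge\frac12(R_0+R_j)$. The apex contributes $\frac12$, and (9) yields

$$
\phi_s(\mu(G))\ge\tfrac12\big(2\phi_s(G)+1\big)+\tfrac12\phi_{s-1}(G).
$$

**C4:** $h^i=h^j=\frac12$ for some $i\ne j$. Then $b_v^i,b_v^j\ge\frac12$, and we claim that

$$
(1-a_v^i)e_v^j+(1-a_v^j)e_v^i\le2b_v^ib_v^j\qquad\forall v\in V.
$$

If $a_v^i=0$, then $e_v^i=0$ and the left side is $e_v^j\le b_v^j\le 2b_v^ib_v^j$. The case $a_v^j=0$ is symmetric. Otherwise $1-a_v^i\le\frac12\le b_v^i$ and $1-a_v^j\le\frac12\le b_v^j$, so each term is at most $b_v^ib_v^j$. The claim gives $B\ge\frac12(R_i+R_j)$, and hence $\phi_s(\mu(G))\ge\phi_{s-1}(G)$. □

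The lemma gives exact values when the construction starts from any complete graph.

**Theorem 1.** *Let $m\ge2$ and $k\ge0$, and let $G=\mu^k(K_m)$, which has $n=(m+1)2^k-1$ vertices. Then*

$$
d_s(G)=\begin{cases}(n+1)/2^s,&1\le s\le k,\\ (m+k-s)^+,&s>k.\end{cases} \tag{10}
$$

*A single coloring attains all these values, and*

$$
\Sigma(G)=2n+\frac{m(m-3)}2 .
$$

*Proof.* Let $\kappa_0$ color $K_m$ with $1,\dots,m$. For $k\ge1$, let $\kappa_k$ give color 1 to the copies, color 2 to the apex, and color $1+\kappa_{k-1}(v)$ to each original vertex $v$. Then $(n+1)/2$ vertices have color larger than 1. For $s\ge2$, the vertices with $\kappa_k>s$ are the original vertices with $\kappa_{k-1}>s-1$. By induction, the number of vertices with $\kappa_k>s$ equals the right side of (10).

We turn to the lower bounds. The chromatic number of $G$ is $m+k$ (Mycielski, 1955), and deleting a vertex lowers it by at most one. This settles $s>k$. For $s\le k$ the right side of (10) is an integer, so it suffices to prove

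$$
\phi_s(\mu^k(K_m))+1>(m+1)2^{k-s}\qquad\forall k\ge0,\ s\ge1. \tag{11}
$$

Let $s=1$. Summing the constraints of $P(G)$ along a Hamiltonian cycle, or using the only edge of $K_2$, gives $\phi_1(G)\ge n/2$. This implies (11).

Let $k=0$. A half-integral cover of $K_m$ either has one entry 0 and all others 1, or has all entries at least $\frac12$. If $j$ of the $s$ covers are of the first kind, the objective in (7) is at least $(m-j)^+2^{j-s}$. We therefore need

$$
(m-j)^+2^j+2^s>m+1.
$$

For $j<m$ this follows from $(m-j)2^j\ge(m-j)(j+1)\ge m$ and $2^s\ge2$. For $j\ge m$ it follows from $2^s\ge2^m>m+1$.

For $k\ge1$ and $s\ge2$, inequality (11) follows by induction on $k$, because Lemma 1 states that, for every graph $H$,

$$
\phi_s(\mu(H))+1\ge\min\{\phi_{s-1}(H)+1,\ 2(\phi_s(H)+1)\}.
$$

Thus (10) holds and $\kappa_k$ attains equality in (6). Its cost is

$$
n+(m+1)(2^k-1)+\binom m2=2n+\frac{m(m-3)}2. \qquad\square
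$$

**Corollary 1.** *For every $k\ge0$ we have $\Sigma(M_k)=2n_k-1$. In particular, the chromatic sum of myciel7 is 381.*

## 5. The column generation bound on Mycielski graphs

In this section and the next, $n=n_k$, $V=V(M_k)$, and asymptotic notation refers to $k\to\infty$. We write $\kappa$ for the coloring $\kappa_k$ of $M_k$, which uses $k+2$ colors.

Let $1\le l<k$ and $q=k-l$. Consider the vertices of $M_l$ together with all their iterated copies. Record each as a pair $(u,T)$, where $u\in V(M_l)$ and $T\subseteq[q]$ lists those of the last $q$ steps at which a copy was taken. By induction on $q$,

$$
(u,T)\text{ and }(v,U)\text{ are adjacent}\iff uv\in E(M_l)\text{ and }T\cap U=\emptyset. \tag{12}
$$

There are $n_l2^q$ such pairs. They account for all but $2^q-1\le2^{-l}n$ vertices of $M_k$.

For a uniformly random $T\subseteq[q]$, put $\delta=(1-2|T|/q)^+$. The variable $(q-2|T|)/\sqrt q$ has second moment 1 and converges in distribution to a standard normal variable. Hence

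$$
\mathbb E\,\delta=\frac{1+o(1)}{\sqrt{2\pi q}},\qquad \mathbb E\,\delta^2\le\frac1q\qquad(q\to\infty). \tag{13}
$$

We first show that almost all of $M_k$ has a cheap fractional coloring with three colors. The degree bound will be needed in Section 6.

**Lemma 2.** *For large $k$ there is a set $W\subseteq V$ with $|V\setminus W|=O(n/k^2)$ such that:*

*(i) the induced subgraph $M_k[W]$ has a fractional coloring $y^1,y^2,y^3$ of cost at most $\big(\frac32+\frac{1+o(1)}{\sqrt{2\pi k}}\big)n$;*

*(ii) the maximum degree $\Delta$ of $M_k[W]$ is at most $2^{O(\sqrt k\log^{3/2}k)}$.*

*Proof.* Take $l=\lceil2\log_2k\rceil$ and $D=\sqrt{q\ln q}$. Let $W$ consist of the pairs $(u,T)$ with $\big||T|-q/2\big|\le D$. By Hoeffding's inequality, at most a fraction $2/q^2$ of the pairs is excluded. Hence $|V\setminus W|=O(n/k^2)$.

For $v=(u,T)\in W$ let $\rho_v=|T|/q$. By (12), for each $i\in[q]$ the pairs with $i\in T$ form a stable set. Averaging these $q$ sets shows that $\rho\in\mathrm{STAB}(M_k[W])$. Define

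$$
y_v^1=\rho_v,\qquad y_v^2=\min\{\rho_v,1-\rho_v\},\qquad y_v^3=(1-2\rho_v)^+.
$$

These values sum to 1. For large $k$ we have $\rho_v\ge\frac13$, so each of them is at most $\rho_v$, and $y$ is a fractional coloring. Vertex $v$ costs $2-\rho_v+(1-2\rho_v)^+$. By symmetry, $\rho$ has average $\frac12$ on $W$. The total cost is therefore at most $\frac32n+n\,\mathbb E\delta$, and (i) follows from (13).

If $(u,T)$ and $(v,U)$ are adjacent in $M_k[W]$, then $U$ is obtained from $[q]\setminus T$ by deleting at most $2D$ elements. Thus $\Delta\le n_l(q+1)^{2D}$, which gives (ii). □

**Theorem 2.** *As $k\to\infty$,*

$$
\Sigma_f(M_k)=\Big(\frac32+\frac{1+o(1)}{\sqrt{2\pi k}}\Big)n .
$$

*Proof.* For the upper bound, extend the fractional coloring of Lemma 2 by giving color $3+\kappa(v)$ to each $v\notin W$. The extra cost is $O(n/k)$.

For the lower bound, let $y$ be any fractional coloring and put $r_v=1-y_v^1-y_v^2\ge0$. Since $M_k$ is Hamiltonian, $\sum_vy_v^1\le n/2$. Hence the cost of $y$ is at least

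$$
n+\sum_v(1-y_v^1)+\sum_vr_v\ge\frac32n+\sum_vr_v. \tag{14}
$$

A stable set occupies at most $(L-1)/2$ positions of a closed walk $v_1,\dots,v_L$ of odd length $L$. Applying this to $y^1$ and $y^2$ gives

$$
\sum_{i=1}^Lr_{v_i}\ge1. \tag{15}
$$

Fix $l\ge1$ and let $q=k-l$. For $0\le t<q/2$, call *layer $t$* the set of pairs $(u,T)$ with $|T|=t$, and put $\delta_t=1-2t/q$. Let $L=2j+1$ be the smallest odd integer that is at least $\max\{n_l,1/\delta_t\}$. We construct a random closed walk of length $L$ in which every position is uniformly distributed on layer $t$.

For the first coordinate, start at a uniformly random vertex of an oriented Hamiltonian cycle of $M_l$. Go once around the cycle, and then go back and forth along the first edge until the length is $L$. This is possible because $n_l$ is odd.

For the second coordinate, we use the standard odd closed walks of Kneser graphs. The condition $L\ge1/\delta_t$ is equivalent to $Lt\le jq$, and we also have $jq\le L(q-t)$. Hence there are $L$ integers in $[t,q-t]$ with sum $jq$. Shifting a cyclic interval of $t$ elements of $\mathbb Z_q$ successively by these integers gives a closed sequence in which consecutive sets are disjoint. Apply an independent, uniformly random permutation of the $q$ elements to this sequence.

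By (12), the two coordinates form the required walk. Taking expectations in (15), the average of $r$ on layer $t$ is at least

$$
\frac1L\ge\frac1{1/\delta_t+n_l+2}\ge\delta_t-(n_l+2)\delta_t^2 .
$$

Summing over the layers and using (13), we get

$$
\sum_vr_v\ge n_l2^q\big(\mathbb E\delta-(n_l+2)\mathbb E\delta^2\big)\ge\big(1-2^{-l}-o(1)\big)\frac n{\sqrt{2\pi k}} .
$$

Since $l$ is arbitrary, (14) completes the proof. □

**Corollary 2.** *The ratio $\Sigma(M_k)/\Sigma_f(M_k)$ tends to $4/3$.*

In Table 1, column generation closes 100%, 91%, 78%, 72% and 66% of the gap between $(3n-1)/2$ and the optimum. By Theorems 1 and 2, this share tends to zero and is asymptotic to $\sqrt{2/(\pi k)}$.

## 6. Branch-and-price

A *branching tree* is a finite binary tree. The two children of each inner node are defined by one of the following pairs of decisions, each of which restricts the allowed columns $(S,c)$.

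- *Assignment branching.* For a vertex $v$ and a color $c_0$, either $v$ gets $c_0$ or it does not. The first decision requires that $v\in S$ if and only if $c=c_0$. The second requires that $v\notin S$ when $c=c_0$.
- *Pair branching* (Ryan & Foster, 1981; Mehrotra & Trick, 1996). Two nonadjacent vertices $u,v$ get either the same color or different colors. The first decision requires $|S\cap\{u,v\}|\ne1$. The second requires $|S\cap\{u,v\}|\le1$.

The relaxation at a node is (1)-(4), restricted to the columns allowed by all decisions on the path from the root. The tree *certifies* the bound $\beta$ if, at every leaf, this relaxation is infeasible or has value at least $\beta$. The two rules may be mixed, and the branching choices are arbitrary. No cuts or other pruning rules are used.

The proof below is an adversary argument in the style of Pudlák & Impagliazzo (2000).

**Theorem 3.** *Fix $\varepsilon>0$. For large $k$, every branching tree that certifies the bound $(3/2+\varepsilon)n$ for $M_k$ has at least $2^h$ leaves, where*

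$$
h\ge\frac{n}{2^{O(\sqrt k\log^{3/2}k)}}=n^{1-o(1)}.
$$

*Proof.* Take $W$, $\Delta$ and $y$ from Lemma 2, and give each vertex the list $\Lambda(v)=\{1,2,3,3+\kappa(v)\}$. A *state* is a coloring $\psi$ of $M_k[F]$, for some $F\supseteq V\setminus W$, with two properties:

- $\psi(v)\in\Lambda(v)$ for all $v\in F$;
- every vertex with $\psi(v)\le3$ has all its neighbors in $F$.

Vertices outside $F$ are called *free*. The initial state has $F=V\setminus W$ and $\psi=3+\kappa$.

An *extension* takes one free vertex, or two nonadjacent free vertices, and gives them arbitrary colors from their lists. It then gives color $3+\kappa(u)$ to each of their free neighbors $u$. The result is a state, because $\kappa$ is a coloring and no free vertex had a neighbor with color at most 3. An extension adds at most $2(\Delta+1)$ vertices to $F$.

Put $\Lambda_\psi(v)=\{\psi(v)\}$ for $v\in F$, and $\Lambda_\psi(v)=\Lambda(v)$ otherwise. We say that the state *enforces*

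- "$v$ gets $c_0$" if $v\in F$ and $\psi(v)=c_0$;
- "$v$ does not get $c_0$" if $c_0\notin\Lambda_\psi(v)$;
- "same color" if $u,v\in F$ and $\psi(u)=\psi(v)$;
- "different colors" if $\Lambda_\psi(u)\cap\Lambda_\psi(v)=\emptyset$.

An enforced decision remains enforced after any extension.

Suppose that a state enforces neither decision of a branching. Then each of the two can be enforced by one extension. In an assignment branching, $v$ must be free with $c_0\in\Lambda(v)$, and we can give it $c_0$ or another color. In a pair branching, the two current lists must intersect and at least one vertex must be free, so we can make the colors equal or different.

Next we associate a solution of (2)-(4) with each state. For $c\le3$, write $y^c$ as a convex combination of stable sets $S\subseteq W$, and replace each $S$ by $(S\setminus F)\cup\psi^{-1}(c)$. This set is stable by the second property of a state. For $c>3$, use the column $\psi^{-1}(c)$ with weight 1. Every vertex is covered exactly once.

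In each column $(S,c)$ of this solution, $v\in S$ implies $c\in\Lambda_\psi(v)$, and $S\cap F=\psi^{-1}(c)$. Hence these columns are allowed by every enforced decision.

Let $h=\lfloor\varepsilon n/(4(k+5)(\Delta+1))\rfloor$. After at most $h$ extensions, the solution costs at most

$$
\big(\tfrac32+o(1)\big)n+(k+5)\big(|V\setminus W|+2h(\Delta+1)\big)\le\big(\tfrac32+\tfrac\varepsilon2+o(1)\big)n. \tag{16}
$$

Suppose that a state obtained by $i\le h$ extensions enforces all the decisions leading to some node. We claim that the subtree of this node has at least $2^{h-i}$ leaves. This is clear for $i=h$. For $i<h$, the node is not a leaf by (16). Either the same state serves for one child, or each child is served by a state obtained by $i+1$ extensions. The claim follows by induction on the height of the subtree.

At the root the claim gives $2^h$ leaves, and Lemma 2(ii) gives the estimate for $h$. □

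## 7. General graphs

For positive vertex weights $w$, let $\Sigma(H,w)$ be the minimum of $\sum_vw_v\psi(v)$ over the colorings $\psi$ of $H$. The weighted cost of a fractional coloring is $\sum_vw_v\sum_cc\,y_v^c$.

We need two lemmas, both based on standard arguments. The first is Kleitman's (1966) argument with a biased measure.

**Lemma 3.** *For every integer $r\ge2$ and every $\eta>0$ there is a graph $J$, with positive rational weights of total 1, such that:*

*(i) the constant vector $1/(r+1)$ belongs to $\mathrm{STAB}(J)$;*

*(ii) for every $s\geq 0$, any $s$ stable sets leave uncovered a weight of at least $e^{-s/(r-1)}-\eta$.*

*Proof.* Let a random subset of $[q]$ contain each element independently with probability $1/r$. The vertices of $J$ are the subsets of size at least $q/(r+1)$, and two of them are adjacent if they are disjoint. Choose $q$ so large that the random subset is a vertex with probability at least $1-\eta$. The weights are the probabilities conditioned on this event. Averaging the stable sets $\{T:i\in T\}$ over $i\in[q]$ gives (i).

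Given a stable set, consider all the subsets of $[q]$ that contain one of its members. Any two of them intersect. If the elements of $[q]$ are assigned independently and uniformly to $r$ parts, at most one part belongs to this family. Hence the family has probability at most $1/r$.

Its complement is closed under taking subsets. By the inequality of Harris (1960), under a product measure the intersection of such families has probability at least the product of their probabilities. Thus the subsets outside $s$ given stable sets have probability at least $(1-1/r)^s\ge e^{-s/(r-1)}$. Discarding the subsets that are not vertices loses at most $\eta$, and conditioning can only increase the remaining weight. □

The second lemma uses the random sparsification of Erdős (1959), applied to a blow-up as in Nešetřil & Rödl (1989).

**Lemma 4.** *Let $H$ have positive rational weights $w$ of total 1 and a fractional coloring of weighted cost $\beta$. For every integer $g\ge3$ and every $\varepsilon>0$ there is a graph $G$ of girth larger than $g$, on some number $n$ of vertices, with*

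$$
\Sigma_f(G)\le\beta n,\qquad \Sigma(G)\ge(\Sigma(H,w)-\varepsilon)n.
$$

*Proof.* Choose an integer $Q$ with $Q\min_uw_u\ge\Sigma(H,w)$, and put $\xi=\varepsilon/(Q^2|V(H)|)$. For a large $n$ such that all the numbers $w_un$ are integers, replace each vertex $u$ by a set $V_u$ of $w_un$ vertices. For each edge $uv$ of $H$, join each pair in $V_u\times V_v$ independently with probability $n^{-1+1/(2g)}$.

The expected number of cycles of length at most $g$ is $O(\sqrt n)$. For an edge $uv$ of $H$, two subsets of $V_u$ and $V_v$ of size at least $\xi n$ are joined by at most $n$ edges with probability $\exp(-\Omega(n^{1+1/(2g)}))$, by Chernoff's bound. There are at most $4^n$ pairs of subsets. Hence some outcome has at most $n$ short cycles, and more than $n$ edges between every such pair. Let $G$ be obtained by deleting one edge from each short cycle. Every such pair is still joined by an edge.

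Stable sets of $H$ lift to stable sets of $G$, so $\Sigma_f(G)\le\beta n$.

Now take a coloring of $G$. Let $c(u)$ be the smallest color used at least $\xi n$ times in $V_u$, or $\infty$ if there is none. Put $\bar c(u)=\min\{c(u),Q\}$. If all $c(u)\le Q$, then $\bar c$ is a coloring of $H$. Otherwise $\bar c(u)=Q$ for some $u$. In both cases $\sum_uw_u\bar c(u)\ge\Sigma(H,w)$.

At most $Q\xi n$ vertices of $V_u$ have a color smaller than $\bar c(u)$. The coloring therefore costs at least

$$
\sum_u\bar c(u)(w_u-Q\xi)n\ge(\Sigma(H,w)-\varepsilon)n. \qquad\square
$$

In the next proof, the rounding is a discrete variant of the harmonic kernel of Bansal et al. (2021). The idea of combining copies with weights $1/i^2$ comes from Feige et al. (2004).

**Theorem 4.** *Every graph $G$ with $n$ vertices satisfies*

$$
\Sigma(G)\le4\Sigma_f(G)-3n. \tag{17}
$$

*For every $g\ge3$ and $\varepsilon>0$, there is a graph $G$ of girth larger than $g$ with $\Sigma(G)\ge(4-\varepsilon)\Sigma_f(G)$.*

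*Proof.* Let $y$ be an optimal fractional coloring. For integers $t,c\ge1$ define

$$
\gamma(t,c)=\begin{cases}2/t,&2c\le t,\\ 1/t,&2c=t+1,\\ 0,&\text{otherwise.}\end{cases}
$$

Since $\sum_c\gamma(t,c)=1$, the vector $\sum_c\gamma(t,c)y^c$ belongs to $\mathrm{STAB}(G)$, where $y^c=0$ for unused colors. Independently for each $t$, draw a stable set $S_t$ with these marginals. Give each vertex $v$ the first color $t$ such that $v\in S_t$.

The function $1-\gamma(t,c)$ is nonnegative and nondecreasing in $c$. By (5), the probability that $v\notin S_1\cup\dots\cup S_s$ is

$$
\prod_{t=1}^s\sum_cy_v^c\big(1-\gamma(t,c)\big)\le\sum_cy_v^c\,\pi_s(c),\qquad\text{where }\ \pi_s(c)=\prod_{t=1}^s\big(1-\gamma(t,c)\big).
$$

We have $\pi_0(1)=1$ and $\pi_s(1)=0$ for $s\ge1$. For $c\ge2$, we have $\pi_s(c)=1$ if $s\le2c-2$, and $\pi_s(c)=(2c-2)^2/(s(s-1))$ otherwise. In all cases $\sum_{s\ge0}\pi_s(c)=4c-3$. Thus the expected color of $v$ is at most $\sum_c(4c-3)y_v^c$, which proves (17).

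For the second statement, fix $r\ge2$, let $N$ be large, and take $J$ from Lemma 3 with $\eta=1/N$. Let $H$ consist of $N$ copies of $J$, with all edges between different copies. Multiply the weights in copy $i$ by $1/i^2$.

By Lemma 3(i), every vertex of copy $i$ can be spread equally over the colors $(i-1)(r+1)+1,\dots,i(r+1)$. This fractional coloring has weighted cost at most

$$
(r+1)\sum_{i=1}^N\frac1i\le(r+1)(1+\ln N). \tag{18}
$$

Consider now any coloring of $H$, and let $U_s$ be the weight of the vertices with color larger than $s$. Fix $j\in[N]$ and $s\le2(r-1)j$. Each color class lies within one copy. Suppose that $(r-1)\tau_i$ of the first $s$ colors are used in copy $i$. Then $\sum_i\tau_i\le2j$, and Lemma 3(ii) gives

$$
U_s\ge\sum_{i=1}^N\frac{e^{-\tau_i}}{i^2}-\frac2N.
$$

From $e^x\ge1+x$ we obtain

$$
\frac{e^{-\tau_i}}{i^2}\ge\frac{1+2\ln(j/i)-\tau_i}{j^2}\quad(i\le j),\qquad
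\frac{e^{-\tau_i}}{i^2}\ge\frac1{i^2}-\frac{\tau_i}{j^2}\quad(i>j).
$$

Moreover, $\sum_{i\le j}\ln(j/i)\ge j-1-\ln j$ and $\sum_{j<i\le N}i^{-2}\ge 1/j-1/j^2-1/N$. It follows that

$$
U_s\ge\frac2j-\frac{3+2\ln j}{j^2}-\frac3N .
$$

We apply this to the $2(r-1)$ values of $s$ with $2(r-1)(j-1)<s\le2(r-1)j$, and we sum over $j\in[N]$. Since the coloring has weighted cost $\sum_{s\ge0}U_s$, we get

$$
\Sigma(H,w)\ge2(r-1)\big(2\ln N-O(1)\big). \tag{19}
$$

As $N\to\infty$, the ratio of the right sides of (19) and (18) tends to $4(r-1)/(r+1)$. Choose $r$ and then $N$ large, rescale the weights to total 1, and apply Lemma 4. □

Edgeless graphs attain equality in (17). Hence, with the factor 4, the term $3n$ is also best possible.

## 8. Conclusions

The gap observed on the Mycielski instances is entirely due to the relaxation. Their chromatic sum is $2n-1$, while the optimum of the master problem is $(3/2+o(1))n$. Dual ascent and stabilization can shorten the time needed to reach this value, but no feasible dual solution can exceed it. Closing the gap by assignment or pair branching alone takes $2^{n^{1-o(1)}}$ nodes. On general graphs the bound is always within a factor 4 of the optimum, and excluding short cycles does not improve this factor.

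Theorem 3 does not cover cutting planes, and suitable cuts do help. By Theorem 1 and (6), the valid inequalities

$$
\sum_{v\in V}\sum_{c\le s}y_v^c\le n-d_s(M_k),\qquad s=1,\dots,k+1,
$$

close the gap on $M_k$ at the root. The same inequalities hold on every Mycielski subgraph of an arbitrary instance, and they change only the vertex weights in the pricing problems. Whether they can be separated effectively in a branch-and-cut-and-price algorithm remains to be tested.
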